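# Honest Confidence Intervals for the Conditional Variance under Long Memory: the Cost of an Unknown Regression Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the order of the shortest honest confidence interval for the conditional variance $\sigma^2(x_0)$ in a heteroscedastic linear regression. The predictors are i.i.d. with a density bounded above and below on $[0,1]$, and $\sigma$ is bounded away from zero and lies in a known Hölder ball of order $s>1/2$. Coverage must hold uniformly over all linear error processes with a given bound on the fourth moment of the innovations. Length is measured at Gaussian errors of FARIMA type, with covariances decaying like $k^{-\alpha}$. If the regression line is known, the optimal length has order $n^{-s/(2s+1)}+n^{-\alpha}$. If it is unknown, the optimal worst-case length over functions $\sigma$ at distance at least $\delta$ from the affine functions has order
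$$\min\Big\{1,\ n^{-s/(2s+1)}+n^{-\alpha}+\frac1{n\delta^2}+\frac1{n^2\delta^{4+1/s}}\Big\}$$
for all $\delta$ below a constant. One interval attains this order without knowledge of $\alpha$ or $\delta$. Thus two unknown coefficients can cost a power of $n$, and under homoscedasticity they prevent honest intervals from shrinking uniformly in those coefficients.

## 1 Introduction

Suppose that we observe
$$Y_i=\beta_0+\beta_1X_i+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the predictors are i.i.d. and the errors form a linear process of unit variance. Kulik and Wichelhaus (2012) estimated $\sigma^2(x_0)$ by smoothing squared residuals with a bandwidth $h$. When the error covariances decay like $k^{-\alpha}$, the stochastic error has order $(nh)^{-1/2}+n^{-\alpha}$. This holds both in the *oracle* case, where $\beta=(\beta_0,\beta_1)$ is known, and in the *non-oracle* case. They showed that the two cases have different limit laws when $n^{-\alpha}$ dominates. They also pointed out that it is unclear how to obtain confidence intervals in this regime.

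This leaves two questions. Can one build intervals of length $n^{-\alpha}$, or shorter? And is the difference between the two cases confined to the limit law of one estimator, or does it constrain every procedure?

Earlier work suggests that a parametric mean should be harmless. Under independence or weak dependence, even a nonparametric mean leaves the rate unchanged unless it is rough; see Fan and Yao (1998), Wang *et al.* (2008), Shen *et al.* (2020) and, for rough designs, Aronow and Lopatto (2026). The confidence bands of Zhao and Wu (2008) have an oracle property as well. For long memory errors, Guo and Koul (2008) and Kulik and Wichelhaus (2011) give limit theorems for particular estimators. Resampling methods such as that of Bai, Taqqu and Zhang (2016) are justified for one error process at a time. None of these works bounds the length of all uniformly valid intervals under long memory errors.

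We answer both questions for *honest* intervals, whose asymptotic coverage is uniform over the model of Section 2. There the design density is bounded above and below on $[0,1]$, $\sigma$ has Hölder smoothness $s>1/2$, and the errors are any linear process with bounded fourth innovation moment. The lower bounds are proved at Gaussian errors of FARIMA type. Put
$$\rho_n=n^{-s/(2s+1)},\qquad \delta(\sigma)=\min_{\ell\text{ affine}}\|\sigma-\ell\|_{L^2[0,1]},\qquad \omega_n(\delta)=\frac1{n\delta^2}+\frac1{n^2\delta^{4+1/s}},\tag{1.2}$$
with $\omega_n(0)=\infty$. In Section 3.1 we show that the optimal oracle length has order $\rho_n+n^{-\alpha}$. Section 3.2 contains the main result: in the worst case over $\delta(\sigma)\ge\delta$, an unknown line adds $\min\{1,\omega_n(\delta)\}$. The bounds match without logarithmic factors. Section 3.3 gives a necessary and sufficient condition for the two cases to have the same rate.

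The reason for the gap is simple. An honest interval must bound the part of the error variance that moves too slowly to be seen within the sample. That part shows up in the sample mean $\bar\varepsilon$. Given the errors, the scatter plot follows the curve $\beta_0+\beta_1x+\bar\varepsilon\sigma(x)$. When $\beta$ is unknown, $\bar\varepsilon$ can be read only from the non-affine part of $\sigma$, which must itself be learned from the data.

Several ideas come from other settings. Impossibility results for confidence sets near a failure of identification go back to Gleser and Hwang (1987) and Dufour (1997). Pötscher (2002) obtained such results by perturbing a spectrum near one frequency. The term $\rho_n$ is classical (Low, 1997). Identification through heteroscedasticity appears in Rigobon (2003), and split-sample instruments in Angrist and Krueger (1995). The value $\delta=n^{-2s/(4s+1)}$, at which $\omega_n(\delta)$ has order one, is the nonparametric testing rate (Ingster and Suslina, 2003). It also corresponds to the threshold of Mikusheva and Sun (2022) for many weak instruments, which is the closest analogue of our lower bound. In our problem the instrument is unknown and enters the covariance of strongly dependent data, so the likelihood does not factorize. We handle this by integrating by parts in the prior.

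## 2 Preliminaries

Fix $s>1/2$, $L\ge3$ and $x_0\in[0,1]$, and let $p=\lceil s\rceil-1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$ and $L$, and $n$ exceeds such a constant. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm.

### 2.1 Predictors and errors

We use the following assumptions.

**(P)** The $X_i$ are i.i.d., independent of the errors, and have a density $f$ on $[0,1]$ with $1/L\le f\le L$.

**(E)** $\varepsilon_i=\sum_{k\ge0}c_k\eta_{i-k}$, where $\sum c_k^2=1$ and the $\eta_i$ are i.i.d. with $\mathrm E\eta_1=0$, $\mathrm E\eta_1^2=1$ and $\mathrm E\eta_1^4\le L$.

**(E$_\alpha$)** Condition (E) holds, $c_0>0$, and $c_k\sim C_0k^{-(\alpha+1)/2}$ for some $C_0>0$. Here $\alpha\in(0,1)$.

**(G$_\alpha$)** Condition (E$_\alpha$) holds, the innovations are Gaussian, and the spectral density $f_\varepsilon$ satisfies $\inf_{0<|\lambda|\le\pi}|\lambda|^{1-\alpha}f_\varepsilon(\lambda)>0$.

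Up to normalization and the explicit moment bound, (E$_\alpha$) is the long memory assumption of Kulik and Wichelhaus (2012). The standardized Gaussian FARIMA$(0,d,0)$ process with $0<d<1/2$ satisfies (G$_\alpha$) with $\alpha=1-2d$.

Let $r_k=\mathrm E\varepsilon_0\varepsilon_k$, $\Gamma=(r_{i-j})_{i,j\le n}$ and $v_n=\|\Gamma\|/n$. Then $n^{-1/2}\le v_n\le1$. Under (E$_\alpha$), $k^\alpha r_k$ has a positive limit, and hence
$$\rho_n+v_n\asymp\rho_n+n^{-\alpha}.\tag{2.1}$$

### 2.2 The scale function and honest intervals

Let $\|g\|_{(s)}$ be the largest of $\|g\|_\infty,\dots,\|g^{(p)}\|_\infty$ and the Hölder constant of $g^{(p)}$ of order $s-p$, all on $[0,1]$.

**(D)** $\sigma\ge1/L$ and $\|\sigma\|_{(s)}\le L$.

Let $\mathcal P$ be the class of models (1.1) with $\beta\in\mathbb R^2$ that satisfy (P), (E) and (D). Let $0<\gamma\le1/10$. A sequence of intervals $I_n$ is *honest* if
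$$\liminf_{n\to\infty}\ \inf_{\mathrm P\in\mathcal P}\mathrm P\big(\sigma^2(x_0)\in I_n\big)\ge1-\gamma.$$
An oracle interval may depend on $\beta$. A non-oracle interval may not.

### 2.3 The estimator and two auxiliary statistics

Let $R_i$ be the least squares residuals. In the oracle case, let $R_i=Y_i-\beta_0-\beta_1X_i$ instead. Put $h=n^{-1/(2s+1)}$, and fit a polynomial of degree $p$ by least squares to the points $(X_i,R_i^2)$ with $|X_i-x_0|\le h$. Its value at $x_0$ is $\hat\sigma^2(x_0)$. We take this value to be zero if the fit is not unique.

The first auxiliary statistic measures serial dependence. For $a\in\mathbb R^n$ define
$$\mathcal U(a)=n^{-3/2}\Big\{\sum_{|k|<n}\Big(\sum_{i=1}^{n-|k|}a_ia_{i+|k|}\Big)^2\Big\}^{1/2}.$$
Up to a constant, this is Bartlett's Gaussian standard error for a sample variance, with all lags kept. By Parseval's identity, $\mathcal U^{1/2}(a)$ is a multiple of the $L^4$ norm of $\sum_ja_je^{\mathrm ij\lambda}$. This fact, the definition and the Cauchy–Schwarz inequality give, respectively,
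$$\mathcal U(a+b)\le2\,\mathcal U(a)+2\,\mathcal U(b),\qquad \mathcal U(a)\le\max_ia_i^2,\qquad \bar a^2\le\sqrt2\,\mathcal U(a).\tag{2.2}$$

The second statistic bounds $|\bar\varepsilon|$. Sort the observations by their predictors and form $N=\lfloor n/7\rfloor$ consecutive blocks of seven. Let $(X_{j,r},Y_{j,r})$ be member $r$ of block $j$, and put $z_j=X_{j,7}$. Let $\tilde\beta_1$ be the least squares slope of the points $(X_{j,1},Y_{j,1})$. Define four vectors in $\mathbb R^N$ by
$$W^{(r)}_j=\big|Y_{j,2r}-Y_{j,2r-1}-\tilde\beta_1(X_{j,2r}-X_{j,2r-1})\big|\quad(r=1,2,3),\qquad W^{(4)}_j=Y_{j,7}.$$

Let $\mathcal A\subset\mathbb R^N$ consist of the vectors $(\ell(z_j))_j$ with $\ell$ affine. Let $\mathcal S_k\supset\mathcal A$ be the corresponding space for piecewise polynomials of degree at most $\max(p,1)$ on $k$ equal cells of $[0,1]$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal S_k\cap\mathcal A^\perp$. Its rank is at most $Ck$.

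Let $\hat k$ be the smallest $k\in\{1,2,4,\dots\}$ with $k\le n$ and
$$\langle\Pi_kW^{(1)},W^{(2)}\rangle\ge\tau_k:=nk^{-2s}.\tag{2.3}$$
Put $w=\Pi_{\hat k}W^{(1)}/\|\Pi_{\hat k}W^{(1)}\|$, or $w=0$ if there is no such $k$. Finally, set
$$\hat T=\frac{1+|\langle w,W^{(4)}\rangle|}{1+|\langle w,W^{(3)}\rangle|}.$$

Our intervals are
$$\hat I_n=\big\{y\in[0,L^2]:\ |y-\hat\sigma^2(x_0)|\le K\gamma^{-2}\hat d_n\big\},\tag{2.4}$$
where $K$ is a constant and
$$\hat d_n=\begin{cases}\rho_n+\mathcal U(R)&\text{in the oracle case},\\ \rho_n+\mathcal U(R)+\hat T^2&\text{in the non-oracle case}.\end{cases}$$
No memory parameter is estimated.

## 3 Results

### 3.1 Confidence intervals: oracle case

**Proposition 3.1.** *There is $K=K(s,L)$ such that the oracle interval* (2.4) *is honest and, for every model in $\mathcal P$,*
$$\mathrm E|\hat I_n|\le C\gamma^{-2}(\rho_n+v_n).$$

**Proposition 3.2.** *Fix an error process satisfying* (G$_\alpha$). *There is $c>0$, depending only on $s$, $L$ and this process, such that every honest sequence of oracle intervals satisfies*
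$$\mathrm E|I_n|\ge c\min\{1,\ \rho_n+\gamma^{-2}n^{-\alpha}\}$$
*for all large $n$, at every model in $\mathcal P$ with these errors and $\|\sigma\|_{(s)}\le L/2$.*

**Remark 3.3.** By (2.1), the order $\rho_n+n^{-\alpha}$ is attained and cannot be improved. For $\alpha<s/(2s+1)$, the factor $\gamma^{-2}$ is sharp too. The long memory limits of Kulik and Wichelhaus (2012) are quadratic functionals of Gaussian noise, so their quantiles grow at most like $\log(1/\gamma)$. For small $\gamma$, the length suggested by these quantiles is therefore too short for honesty.

### 3.2 Confidence intervals: non-oracle case

**Theorem 3.4.** *There is $K=K(s,L)$ such that the non-oracle interval* (2.4) *is honest and, for every model in $\mathcal P$,*
$$\mathrm E|\hat I_n|\le C\min\big\{1,\ \gamma^{-2}\big(\rho_n+v_n+\omega_n(\delta(\sigma))\big)\big\}.$$

**Theorem 3.5.** *Fix a design satisfying* (P) *and an error process satisfying* (G$_\alpha$). *There are $\delta_0=\delta_0(s)>0$ and $c>0$, the latter depending only on $s$, $L$ and the error process, such that every honest sequence of non-oracle intervals has the following properties for all large $n$.*

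*(a) For every $\sigma$ satisfying* (D) *with $\|\sigma\|_{(s)}\le L/2$,*
$$\sup_\beta\mathrm E|I_n|\ge c\min\Big\{1,\ \rho_n+\gamma^{-2}\Big(n^{-\alpha}+\frac1{n\delta^2(\sigma)}\Big)\Big\}.$$

*(b) For every $\delta\in[0,\delta_0]$,*
$$\sup_{\beta,\ \sigma:\ \delta(\sigma)\ge\delta}\mathrm E|I_n|\ge c\min\big\{1,\ \rho_n+\gamma^{-2}\big(n^{-\alpha}+\omega_n(\delta)\big)\big\},$$
*where $\sigma$ ranges over functions satisfying* (D).

**Remark 3.6.** The proofs of the lower bounds use coverage only at Gaussian processes satisfying (E$_\alpha$) with the given $\alpha$, and only at the given design. Knowing the memory parameter, the innovation law and the design density does not help.

**Remark 3.7.** The gap concerns inference. By Lemma 5.3 below, the error of $\hat\sigma^2(x_0)$ is $O_P(\rho_n+v_n)$ in both cases, whatever the value of $\delta(\sigma)$. When $\sigma$ is nearly affine and $\beta$ is unknown, the estimator is accurate, but the data cannot certify its accuracy.

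**Remark 3.8.** The intervals use $s$ and $L$, and we have not optimized $K$. We do not claim that the factor $\gamma^{-2}$ in front of $\rho_n$ is sharp. Long memory predictors are not covered.

### 3.3 When the two cases have the same rate

The next statement follows from Theorems 3.4 and 3.5 by solving $\omega_n(\delta_n)=O(n^{-a})$ and $\omega_n(\delta_n)\to0$.

**Corollary 3.9.** *In the setting of Theorem 3.5, fix $\gamma$, let $\delta_n\in(0,\delta_0]$ and put $a=\min\{\alpha,s/(2s+1)\}$. Consider the largest expected length over $\beta$ and $\delta(\sigma)\ge\delta_n$.*

- *An honest non-oracle interval can attain the oracle order $n^{-a}$ if and only if*
$$\liminf_{n\to\infty}n^{b}\delta_n>0,\qquad b=\min\Big\{\frac{1-a}2,\ \frac{(2-a)s}{4s+1}\Big\}.$$
- *Its length can tend to zero if and only if $n^{2s/(4s+1)}\delta_n\to\infty$.*

## 4 Examples

Take $s=2$ and Gaussian FARIMA$(0,d,0)$ errors. The function $\sigma(x)=\sqrt{1+x^2}$, used in the simulations of Kulik and Wichelhaus (2012), is not affine on $[0,1]$. For this function the interval (2.4) has the oracle order.

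For $\sigma(x)=1$ or $\sigma(x)=1+x/2$, Theorem 3.5(a) shows that $\sup_\beta\mathrm E|I_n|$ stays bounded away from zero, however small $d>0$ is. One may estimate $\alpha$ from the residuals and use the normal limit whenever the estimate exceeds $1/2$. Such a rule can be valid for each fixed process with $\alpha>1/2$, but it cannot be honest.

Table 1 shows the transition between these examples.

*Table 1: Exponent $e$ of the optimal length $n^{-e}$ for $s=2$ and $\delta=n^{-b}$.*

| $d$ | oracle | $b=0.30$ | $b=0.35$ | $b=0.40$ | $b=0.42$ | $b=0.44$ | $b\ge4/9$ |
|---|---|---|---|---|---|---|---|
| $(0,0.3]$ | 0.40 | 0.40 | 0.30 | 0.20 | 0.11 | 0.02 | 0 |
| 0.40 | 0.20 | 0.20 | 0.20 | 0.20 | 0.11 | 0.02 | 0 |
| 0.45 | 0.10 | 0.10 | 0.10 | 0.10 | 0.10 | 0.02 | 0 |

## 5 Proofs

### 5.1 Two lemmas on linear processes

Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top=\Phi\eta$, where $\Phi_{ik}=c_{i-k}$ and $c_k=0$ for $k<0$. Then $\Phi\Phi^\top=\Gamma$, and each column of $\Phi$ has norm at most one. Put $m_2=n^{-1}\sum\varepsilon_i^2$.

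Under (E), the fourth moment of a linear form in $\eta$ is at most $L$ times its squared variance. Also $\operatorname{Var}(\eta^\top B\eta)\le L\|B\|^2$. Hence, if $\|\mathsf T\|_{\rm op}\le1$,
$$\operatorname{Var}(\varepsilon^\top\mathsf T\varepsilon)\le L\operatorname{tr}(\mathsf T\Gamma\mathsf T^\top\Gamma)\le Ln^2v_n^2.$$
Apply this to the shift matrices, and use (2.2) and $\sum_{|k|<n}(n-|k|)r_k^2=n^2v_n^2$. We obtain
$$\mathrm E(m_2-1)^2\le Cv_n^2,\qquad \mathrm E\,\mathcal U^2(\varepsilon)\le Cv_n^2,\qquad \mathrm E\bar\varepsilon^2\le Cv_n.\tag{5.1}$$

The first lemma shows that $\mathcal U(\varepsilon)+\rho_n$ controls $m_2-1$ for every spectrum. Its second step is the replacement argument of Rotar (1979) and Mossel, O'Donnell and Oleszkiewicz (2010).

**Lemma 5.1.** *Let*
$$H=(1+m_2)^2\,\frac{|m_2-1|+\bar\varepsilon^2}{\mathcal U(\varepsilon)+\rho_n}.$$
*For every $t>0$, $\ \limsup_n\sup_{\mathcal P}\mathrm P(H>t)\le Ct^{-1/2}$.*

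*Proof.* We may take $t\ge1$. Put $S=(m_2-1)/v_n$. By (2.2),
$$H\le(2+|S|)^3\max\Big\{1,\frac{v_n}{\mathcal U(\varepsilon)+\rho_n}\Big\}.$$
By (5.1), $\mathrm P((2+|S|)^3>t)\le Ct^{-2/3}$. This settles the case $v_n\le\rho_n$, so assume $v_n>\rho_n$.

*Step 1: a quadratic lower bound for $\mathcal U$.* Let $q_k=(n-|k|)r_k$ for $|k|<n$. The sequence $(r_k^2)$ is a nonnegative autocovariance. Hence $(\sum_{i,j\le m}r_{i-j}^2)^{1/2}$ is increasing and subadditive in $m$. Taking $m=\lceil n/2\rceil$ gives
$$n^2v_n^2\le4n\sum_{|k|<m}r_k^2\le16\|q\|^2/n.\tag{5.2}$$

The matrix $\mathsf T=(q_{i-j})$ is positive semidefinite, being the entrywise product of $\Gamma$ and the Fejér matrix. Moreover $\|\mathsf T\|_{\rm op}\le\sum|q_k|\le\sqrt{2n}\|q\|$. Put $Q=\varepsilon^\top\mathsf T\varepsilon/\|q\|^2$. Then $\mathrm EQ=1$, and Cauchy–Schwarz and (5.2) give $0\le Q\le4\,\mathcal U(\varepsilon)/v_n$. It remains to bound the probability that $(Q,S)$ lies in the compact set
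$$\mathcal K_t=\{(y,z):\ (2+|z|)^3\le t,\ \ 0\le ty\le4(2+|z|)^3\}.$$

*Step 2: passage to Gaussian innovations.* We have $Q=\eta^\top A\eta$ and $S=\eta^\top B\eta-\operatorname{tr}B$, where
$$A=\Phi^\top\mathsf T\Phi/\|q\|^2,\qquad B=\Phi^\top\Phi/(nv_n).$$
Both matrices are positive semidefinite, with $\operatorname{tr}A=1$, $\|B\|=1$ and $\operatorname{tr}B=1/v_n$. Their diagonal entries are at most $6/(nv_n)$. Therefore
$$\sum_k(A_{kk}^2+B_{kk}^2)\le C/(n\rho_n^2)\to0.$$
So the centered diagonal parts of $Q$ and $S$ tend to zero in $L^2$, uniformly. The same holds with Gaussian innovations.

Put $\iota_k=\sum_l(A_{kl}^2+B_{kl}^2)$. Then $\sum\iota_k\le2$. Since both operator norms are at most one, $\iota_k\le A_{kk}+B_{kk}\le Cn^{-1/2}$.

Let $F$ be smooth with compact support. In the two off-diagonal parts, replace the innovations by independent standard normal variables one at a time. At step $k$ the pair has the form $U_k+\eta_kV_k$, where $(U_k,V_k)$ is independent of the variable being replaced and $\mathrm E\|V_k\|^3\le C\iota_k^{3/2}$. A third order Taylor expansion bounds the total change in the expectation of $F$ by $C_F\sum\iota_k^{3/2}=O(n^{-1/4})$. Infinite sums are covered by truncation in $L^2$.

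Choose $0\le F\le1$ equal to one on $\mathcal K_t$ and supported in $\{ty<8(2+|z|)^3\}$. It now suffices to prove, for Gaussian innovations, that
$$\mathrm P\big(tQ<8(2+|S|)^3\big)\le Ct^{-1/2}.\tag{5.3}$$

*Step 3: the Gaussian case.* After a rotation, $Q=\sum a_jZ_j^2$, with independent standard normal $Z_j$, $a_1\ge a_2\ge\dots\ge0$ and $\sum a_j=1$. We use the fact that the fourth moment of a centered Gaussian quadratic form is at most 15 times its squared variance.

Suppose $a_1\le1/4$. By concavity of the logarithm,
$$\mathrm Ee^{-uQ}=\prod_j(1+2ua_j)^{-1/2}\le(1+u/2)^{-2}.$$
Integration over $u>0$ gives $\mathrm EQ^{-1}\le2$. Thus $\mathrm E[(2+|S|)^{3/2}Q^{-1/2}]\le C$, and Markov's inequality gives (5.3).

Suppose $a_1>1/4$. Write $S=b(Z_1^2-1)+Z_1S_1+S_2$. Here $|b|\le1$, and $S_1$ and $S_2$ are a linear and a centered quadratic form in the other coordinates, each with variance at most 2. Hence $\mathrm E[(2+|S|)^3\mid Z_1]\le C(1+Z_1^6)$. Since $Q\ge Z_1^2/4$, the probability in (5.3) is at most
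$$\mathrm E\min\Big\{1,\frac{C(1+Z_1^6)}{tZ_1^2}\Big\}\le Ct^{-1/2}.\qquad\square$$

**Lemma 5.2.** *Let $G=\{n(n-1)\}^{-1}\sum_{i\ne j}|\varepsilon_i-\varepsilon_j|$. Under* (E), *$\mathrm P(G<1/(16L))\le Cv_n$.*

*Proof.* Let $\Lambda$ be the logarithm of the characteristic function of $\eta_1$ on $[-1,1]$. There $\Lambda(0)=\Lambda'(0)=0$, $\Lambda''(0)=-1$ and $|\Lambda'''|\le C$. So, for $|a|,|b|\le1/2$,
$$|\Lambda(a+b)-\Lambda(a)-\Lambda(b)+ab|\le C|ab|(|a|+|b|).$$
Put $u=1/L$. The exponential function is 1-Lipschitz on the left half-plane, and therefore
$$\big|\mathrm Ee^{\mathrm iu(\varepsilon_i-\varepsilon_j)}-\mathrm Ee^{\mathrm iu\varepsilon_i}\,\mathrm Ee^{-\mathrm iu\varepsilon_j}\big|\le|r_{i-j}|+C\sum_k|c_{i-k}c_{j-k}|\big(|c_{i-k}|+|c_{j-k}|\big).$$
Since $\sum_{j=1}^n|c_{j-k}|\le\sqrt n$, the right side sums over $i,j$ to at most $n^2v_n+Cn^{3/2}$.

Thus $n^{-1}\sum(1-\cos u\varepsilon_i)$ has variance at most $Cv_n$. Its mean is at least $u^2/2-Lu^4/24\ge u^2/4$. As $1-\cos y\le|y|$, Chebyshev's inequality gives $\mathrm P(n^{-1}\sum|\varepsilon_i|<u/8)\le Cv_n$. Finally, $G\ge n^{-1}\sum|\varepsilon_i|-|\bar\varepsilon|$, and (5.1) controls $\bar\varepsilon$. $\square$

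### 5.2 Decomposition of the estimator

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered predictors, and let $e_i$ be the error attached to $X_{(i)}$. Let $\mathcal F$ be generated by $\varepsilon$ and the order statistics. By (P), given $\mathcal F$, the vector $(e_i)$ is a uniformly random permutation of $(\varepsilon_i)$.

If $V$ is a uniformly random permutation of at least two fixed numbers, with mean $\bar V$ and mean square $\overline{V^2}$, then its covariance matrix gives
$$\mathrm E\Big(\sum_ib_i(V_i-\bar V)\Big)^2\le2\,\overline{V^2}\,\|b\|^2.\tag{5.4}$$

We work on the event $\Omega_n$ of Lemma A.1, on which the design is regular. The symbol $\Xi$ denotes a nonnegative random variable with $\mathrm E\Xi\le C$. It may change from line to line.

**Lemma 5.3.** *On $\Omega_n$,*
$$|\hat\sigma^2(x_0)-\sigma^2(x_0)|\le C(|m_2-1|+\bar\varepsilon^2)+\rho_n\Xi,\tag{5.5}$$
$$\mathcal U(\varepsilon)\le C(\mathcal U(R)+\bar\varepsilon^2)+n^{-1/2}\Xi,\qquad \mathcal U(R)\le C\,\mathcal U(\varepsilon)+n^{-1/2}\Xi.\tag{5.6}$$
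*In the oracle case the terms $\bar\varepsilon^2$ can be omitted.*

*Proof.* We have $R_i=\sigma(X_i)\varepsilon_i-\Delta(X_i)$, where $\Delta$ is the least squares line of the points $(X_i,\sigma(X_i)\varepsilon_i)$. In the oracle case $\Delta=0$.

Suppose that weights $b_i$ depend only on the order statistics, with $\sum|b_i|\le C$ and $\|b\|^2\le u$ for a number $u$. By (5.4),
$$\Big(\sum b_ie_i\Big)^2\le C\bar\varepsilon^2+u\,\Xi.\tag{5.7}$$
By Lemma A.1(ii), both coefficients of $\Delta$ are such sums with $u=C/n$. Hence $\|\Delta\|_\infty^2\le C\bar\varepsilon^2+\Xi/n$.

With the weights $a_i$ of Lemma A.1(iii), write $\hat\sigma^2(x_0)=M_1-2M_2+M_3$, where
$$M_1=\sum a_i\sigma^2(X_{(i)})e_i^2,\qquad M_2=\sum a_i\sigma(X_{(i)})\Delta(X_{(i)})e_i,\qquad M_3=\sum a_i\Delta^2(X_{(i)}).$$
Given $\mathcal F$, the mean of $M_1$ is $m_2(\sigma^2(x_0)+O(\rho_n))$. By (5.4), its variance is at most $C\rho_n^2n^{-1}\sum\varepsilon_i^4$.

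The term $M_2$ is a sum of two products. Each is a coefficient of $\Delta$ times a sum of the type (5.7) with $u=C\rho_n^2$. Also $|M_3|\le C\|\Delta\|_\infty^2$. Thus $|M_2|+|M_3|\le C\bar\varepsilon^2+\rho_n^2\Xi$, and (5.5) follows.

Next, let $\bar\sigma=\mathrm E\sigma(X_1)\in[1/L,L]$ and $\varepsilon_i'=(\sigma(X_i)-\bar\sigma)\varepsilon_i$. For each $k\ge1$, the products $\varepsilon_i'\varepsilon_{i+k}'$ are orthogonal as $i$ varies. Each nonzero lag therefore contributes at most $Cn$ to $n^3\,\mathrm E\,\mathcal U^2(\varepsilon')$, and lag zero contributes at most $Cn^2$. Hence $\mathrm E\,\mathcal U^2(\varepsilon')\le C/n$. Applying (2.2) to $R_i=\bar\sigma\varepsilon_i+\varepsilon_i'-\Delta(X_i)$ gives (5.6). $\square$

### 5.3 Behaviour of $\hat T$

**Lemma 5.4.** *For every model in $\mathcal P$ the following hold.*

*(a) There is $\Theta\ge0$ with $\mathrm E[\Theta\mid\varepsilon]\le C(1+m_2)^2$ such that $\bar\varepsilon^2\le\Theta\hat T^2+\Xi/n$ on $\Omega_n$.*

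*(b) There is an event $\Omega_n'\subset\Omega_n$ with $\mathrm P(\Omega_n')\ge1-Cv_n$ and*
$$\mathrm E\big[\hat T^21_{\Omega_n'}\big]\le C\big(v_n+\omega_n(\delta(\sigma))\big).$$

*Proof.* Let $e_{j,r}$ be the error of member $r$ of block $j$. Put $V_j^{(r)}=|e_{j,2r}-e_{j,2r-1}|$ for $r\le3$, and $V_j^{(4)}=e_{j,7}$. Let $\theta_r$ be the average of $V^{(r)}$. The mean square of each $V^{(r)}$ is at most $Cm_2$, so $\theta_r^2\le Cm_2$.

With $\varsigma=(\sigma(z_j))_j$, define vectors $\zeta^{(r)}$ by
$$W^{(r)}=\theta_r\varsigma+\zeta^{(r)}\quad(r\le3),\qquad W^{(4)}=(\beta_0+\beta_1z_j)_j+\theta_4\varsigma+\zeta^{(4)}.$$

Enlarge $\mathcal F$ to $\mathcal G_0$ by revealing four sets. For $r\le3$, set $r$ consists of the ordered pairs of time indices that occupy positions $(2r-1,2r)$ in the blocks. Set 4 consists of the time indices in position 7. Given $\mathcal G_0$, these sets are allocated to the blocks by independent uniform permutations $\pi_1,\dots,\pi_4$.

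Let $\mathcal G_r$ be generated by $\mathcal G_0$ and $\pi_1,\dots,\pi_r$. Then each $\theta_r$ is $\mathcal G_0$-measurable, $\tilde\beta_1$ is $\mathcal G_1$-measurable, $\zeta^{(r)}$ is $\mathcal G_r$-measurable, and $w$ is $\mathcal G_2$-measurable.

On $\Omega_n$, Lemma A.1(ii) gives $|\tilde\beta_1-\beta_1|\le Cm_2^{1/2}$. By Lemma A.1(i), for $r\le3$,
$$\big|W_j^{(r)}-\sigma(z_j)V_j^{(r)}\big|\le Cn^{-1/2}\big(|e_{j,2r}|+|e_{j,2r-1}|+m_2^{1/2}\big).$$
So, for every $r\le4$, $\zeta^{(r)}$ differs from $(\sigma(z_j)(V_j^{(r)}-\theta_r))_j$ by a vector of squared norm at most $Cm_2$. By (5.4), on $\Omega_n$, every $\mathcal G_{r-1}$-measurable vector $b$ satisfies
$$\mathrm E\big[\langle b,\zeta^{(r)}\rangle^2\mid\mathcal G_{r-1}\big]\le Cm_2\|b\|^2.\tag{5.8}$$

*Proof of (a).* Put $\mu=\langle w,\varsigma\rangle$, $\zeta_r=\langle w,\zeta^{(r)}\rangle$ and $A_r=\langle w,W^{(r)}\rangle$. Since $w\perp\mathcal A$,
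$$A_r=\theta_r\mu+\zeta_r,\qquad r=3,4.\tag{5.9}$$
Eliminating $\mu$ gives $\theta_4A_3=\theta_3A_4-\theta_3\zeta_4+\theta_4\zeta_3$. Hence
$$|\theta_4|(1+|A_3|)\le Cm_2^{1/2}(1+|A_4|)(1+|\zeta_3|+|\zeta_4|).$$
Also $\mathrm E(\theta_4-\bar\varepsilon)^2\le C/n$ by (5.4). In view of (5.8), part (a) holds with $\Theta=Cm_2(1+\zeta_3^2+\zeta_4^2)1_{\Omega_n}$.

*Proof of (b).* For $r\le3$ we have $\mathrm E[\theta_r\mid\varepsilon]=G$. Counting ordered quadruples of distinct indices gives
$$\mathrm E\big[V_1^{(r)}V_2^{(r)}\mid\varepsilon\big]\le\frac{n(n-1)}{(n-2)(n-3)}G^2.$$
Hence $\mathrm E(\theta_r-G)^2\le C/n$. Put $\kappa_0=1/(32L)$ and
$$\Omega_n'=\Omega_n\cap\{m_2\le2\}\cap\{\theta_1,\theta_2,\theta_3\ge\kappa_0\}\in\mathcal G_0.$$
By (5.1) and Lemmas 5.2 and A.1, $\mathrm P(\Omega_n')\ge1-Cv_n$. We work on $\Omega_n'$ for the rest of the proof.

By (5.9), $1+|\mu|\le C(1+|A_3|)(1+|\zeta_3|)$. Thus
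$$\hat T\le C(1+|\zeta_3|)\Big(|\theta_4|+\frac{1+|\zeta_4|}{1+|\mu|}\Big).$$
Applying (5.8) with $r=4$ and then with $r=3$ gives
$$\mathrm E[\hat T^2\mid\mathcal G_2]\le C\theta_4^2+C(1+\mu^2)^{-1}.$$
Since $\mathrm E\theta_4^2\le Cv_n$, it remains to prove, with $\delta=\delta(\sigma)$, that
$$\mathrm E\big[(1+\mu^2)^{-1}\mid\mathcal G_0\big]\le C\omega_n(\delta).\tag{5.10}$$
The left side is at most one, so we may assume that $\omega_n(\delta)$ is below any prescribed constant.

Let $\kappa_1\le1/L$ be a small constant, and let $k_*$ be the smallest $k\in\{1,2,4,\dots\}$ with $k^{-s}\le\kappa_1\delta$. Since $\delta\le L$, we have $k_*^{-s}\ge2^{-s}\kappa_1\delta$. Summing over powers of two,
$$\sum_{k\le k_*}\Big(\frac1{\tau_k}+\frac k{\tau_k^2}\Big)=\sum_{k\le k_*}\omega_n(k^{-s})\le C\omega_n(\delta).\tag{5.11}$$
In particular, for small $\omega_n(\delta)$ we have $k_*^{4s+1}\le n^2$, so $k_*\le n$.

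Put $D_k=\|\Pi_k\varsigma\|^2$. We have $\tau_{k_*}\le\kappa_1^2n\delta^2$, and $n\delta^2$ is large. By Lemma A.1(iv), we can therefore choose $\kappa_1$ so that
$$D_{k_*}\ge3\kappa_0^{-2}\tau_{k_*}.\tag{5.12}$$

Define
$$F_k=\langle\Pi_kW^{(1)},\varsigma\rangle-\theta_1D_k=\langle\Pi_k\varsigma,\zeta^{(1)}\rangle,$$
$$F_k'=\langle\Pi_kW^{(1)},W^{(2)}\rangle-\theta_1\theta_2D_k=\theta_2F_k+\langle\Pi_kW^{(1)},\zeta^{(2)}\rangle.$$
By (5.8), $\mathrm E[\|\Pi_k\zeta^{(1)}\|^2\mid\mathcal G_0]\le Ck$ and $\mathrm E[F_k^2+F_k'^2\mid\mathcal G_0]\le C(D_k+k)$.

For a small constant $\kappa_2\le\kappa_0^2/2$, let $\mathcal E$ be the event that
$$|F_k|+|F_k'|\le\kappa_2(D_k+\tau_k)\quad\text{for all powers of two }k\le k_*.$$
Chebyshev's inequality and (5.11) give $\mathrm P(\mathcal E^c\mid\mathcal G_0)\le C\omega_n(\delta)$.

On $\mathcal E$, (5.12) shows that $k_*$ satisfies (2.3). Hence $\hat k\le k_*$. Inequality (2.3) at $\hat k$ then gives $\tau_{\hat k}\le(2\theta_1\theta_2+1)D_{\hat k}\le CD_{\hat k}$. For $\kappa_2$ small enough, it follows that $\langle\Pi_{\hat k}W^{(1)},\varsigma\rangle\ge\kappa_0D_{\hat k}/2$. Therefore, on $\mathcal E$,
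$$\mu^{-2}\le C\,\frac{D_{\hat k}+\|\Pi_{\hat k}\zeta^{(1)}\|^2}{D_{\hat k}^2}\le C\sum_{k\le k_*}\Big(\frac1{\tau_k}+\frac{\|\Pi_k\zeta^{(1)}\|^2}{\tau_k^2}\Big).$$
Taking conditional expectations and using (5.11) proves (5.10). $\square$

### 5.4 Proof of Proposition 3.1 and Theorem 3.4

In the oracle case put $\Theta=0$. Since $n^{-1/2}=o(\rho_n)$, inequality (5.6) and Lemma 5.4(a) give
$$\mathcal U(\varepsilon)+\rho_n\le C(1+\Theta)\hat d_n$$
on a subset of $\Omega_n$ whose probability tends to one uniformly over $\mathcal P$. On this subset, by (5.5),
$$\frac{|\hat\sigma^2(x_0)-\sigma^2(x_0)|}{\hat d_n}\le CH\,\frac{1+\Theta}{(1+m_2)^2}+\Xi.$$

The variable $H$ is a function of $\varepsilon$, and the factor that follows it has bounded conditional mean given $\varepsilon$. For $t\ge1$, Markov's inequality bounds the probability that the right side exceeds $t$ by
$$\mathrm E\min\{1,CH/t\}+C/t=\int_0^1\mathrm P(H>ut/C)\,du+C/t.$$
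Lemma 5.1 and the reverse Fatou lemma now give
$$\limsup_n\sup_{\mathcal P}\mathrm P\big(|\hat\sigma^2(x_0)-\sigma^2(x_0)|>t\hat d_n\big)\le Ct^{-1/2}.$$
Taking $t=K\gamma^{-2}$ with $K=\max(1,C^2)$ proves honesty.

For the length, $|\hat I_n|\le\min\{L^2,2K\gamma^{-2}\hat d_n\}$. Use the first bound outside $\Omega_n'$ and the second on $\Omega_n'$. Both length bounds then follow from (5.1), (5.6) and Lemma 5.4(b). $\square$

### 5.5 Proof of Proposition 3.2 and Theorem 3.5

Constants may now depend on the error process. We take $n$ so large that $I_n$ fails to cover with probability at most $2\gamma\le1/5$ throughout $\mathcal P$.

By (G$_\alpha$),
$$\|\Gamma^{-1}\|_{\rm op}\le C,\qquad \mathbf 1^\top\Gamma^{-1}\mathbf 1\le Cn^\alpha.\tag{5.13}$$
The first bound holds because $f_\varepsilon$ is bounded below. The second is classical (Adenstedt, 1974). To check it, use Parseval's identity and Cauchy–Schwarz to get, for every $a\in\mathbb R^n$,
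$$\langle a,\mathbf 1\rangle^2\le C\,a^\top\Gamma a\int_0^\pi\min(n,\pi/\lambda)^2\lambda^{1-\alpha}\,d\lambda\le Cn^\alpha\,a^\top\Gamma a.$$

For any function $g$, let $P_{g,\sigma}$ be the law of the sample when $Y_i=g(X_i)+\sigma(X_i)\varepsilon_i$. If $\sigma$ is random, $\bar P_{g,\sigma}$ denotes the mixture over $\sigma$; here $g$ may depend on $\sigma$. We write TV for total variation distance.

**Lemma 5.5.** *Let $\sigma$ be a possibly random function satisfying* (D), *with $\|\sigma\|_{(s)}\le L/2$ and $\sigma(x_0)$ nonrandom. Let $\ell$ be a fixed affine function and $t\in(0,\infty]$. Suppose that*
$$\mathrm{TV}(\bar P_{\theta\sigma,\sigma},\bar P_{\theta\ell,\sigma})\le1/5\quad\text{whenever }|\theta|\le\min(t,1).$$
*Then, for some $|\theta|\le1$,*
$$\bar P_{\theta\ell,\sigma}\big(|I_n|\ge c\min\{1,t^2/\gamma^2\}\big)\ge1/4.$$
*If $\ell=0$, this also holds for oracle intervals.*

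*Proof.* Put $\tau=\min\{1,t/(10\gamma)\}$. For an integer $m$, let
$$c_k'=c_k+u_mm^{-1/2}1\{m<k\le2m\},$$
where $u_m>0$ is chosen so that $\sum c_k'^2=1+\tau^2$.

Keep $n$ fixed and let $m\to\infty$. For each fixed $j$, Cauchy–Schwarz gives $m^{-1/2}\sum_{m<k\le2m}c_{k+j}\to0$. Hence $u_m\to\tau$, and the covariance matrix of $(\sum_kc_k'\eta_{i-k})_{1\le i\le n}$ tends to $\Gamma+\tau^2\mathbf 1\mathbf 1^\top$. The limit is nonsingular. So this Gaussian vector converges in total variation to $\varepsilon+\tau Z\mathbf 1$, where $Z$ is an independent standard normal variable.

Consider the model with $\beta=0$, scale function $\sqrt{1+\tau^2}\,\sigma$ and coefficients $c_k'/\sqrt{1+\tau^2}$. It belongs to $\mathcal P$ and satisfies (E$_\alpha$). Its conditional variance at $x_0$ is $y=(1+\tau^2)\sigma^2(x_0)$. Passing to the limit in its coverage bound and averaging over $\sigma$, we get
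$$\mathrm E_Z\,\bar P_{\tau Z\sigma,\sigma}(y\notin I_n)\le2\gamma.$$

Since $\mathrm P(|Z|\le10\gamma)\ge6\gamma$, some $\theta$ with $|\theta|\le10\gamma\tau\le\min(t,1)$ satisfies $\bar P_{\theta\sigma,\sigma}(y\notin I_n)\le1/3$. Each $P_{\theta\ell,\sigma}$ belongs to $\mathcal P$. Under $\bar P_{\theta\ell,\sigma}$, the interval therefore contains both $y$ and $\sigma^2(x_0)$ with probability at least
$$1-\tfrac13-\tfrac15-\tfrac15>\tfrac14.$$
Its length is then at least $\tau^2/L^2$. If $\ell=0$, every model used has $\beta=0$. $\square$

We now obtain the four terms of the lower bounds in turn.

*The term $\rho_n$.* Let $\psi_0\ge0$ be smooth with compact support and $\psi_0(0)=1$. Put
$$\sigma_1(x)=\sigma(x)+\kappa\rho_n\psi_0((x-x_0)/h).$$
For small $\kappa>0$ this function satisfies (D). Keep $\beta$ fixed. Integrating the first bound of Lemma A.2 along the segment from $\sigma$ to $\sigma_1$, and averaging over the design, bounds the distance between the two laws by $C\kappa\rho_n\sqrt{nh}=C\kappa\le1/5$. So, under $\sigma$, the interval contains both $\sigma^2(x_0)$ and $\sigma_1^2(x_0)$ with probability at least $2/5$. Hence $\mathrm E|I_n|\ge c\rho_n$.

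*The terms $n^{-\alpha}$ and $1/(n\delta^2)$.* Let $\sigma$ be fixed. Given the design, $P_{\theta\sigma,\sigma}$ and $P_{\theta\ell,\sigma}$ are Gaussian with the same covariance. Therefore
$$\mathrm{TV}(P_{\theta\sigma,\sigma},P_{\theta\ell,\sigma})\le|\theta|\,\mathrm E\Big\|\Gamma^{-1/2}\Big(1-\frac{\ell(X_i)}{\sigma(X_i)}\Big)_{i\le n}\Big\|.\tag{5.14}$$

For $\ell=0$, (5.13) bounds this by $C|\theta|n^{\alpha/2}$. Lemma 5.5 with $t=cn^{-\alpha/2}$ gives $\mathrm E|I_n|\ge c\min\{1,\gamma^{-2}n^{-\alpha}\}$ at $\beta=0$. Adding a known line to the responses changes nothing, so Proposition 3.2 is proved.

If $\ell$ is the best affine approximation to $\sigma$, then (5.14) is at most $C|\theta|\sqrt n\,\delta(\sigma)$. Apply Lemma 5.5 with $t=c/(\sqrt n\,\delta(\sigma))$. Together with Proposition 3.2, this proves Theorem 3.5(a).

*The term $1/(n^2\delta^{4+1/s})$.* Choose a nonzero smooth function $\psi$ with compact support in $(0,1)$, orthogonal to the affine functions. Put $\psi_j(x)=\psi(kx-j+1)$ for $j\le k$. Scale $\psi$ so that
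$$\Big\|k^{-s}\sum_j\xi_j\psi_j\Big\|_{(s)}\le1/2\quad\text{for all }k\text{ and all }|\xi_j|\le1.$$
Let $\delta_0=\|\psi\|_{L^2}$.

For $\delta\le\delta_0$, part (a) applies to $\sigma=1+(\delta/\delta_0)\psi$, which has $\delta(\sigma)=\delta$. This gives every term in (b) except the second term of $\omega_n(\delta)$. That term is at most $1/(n\delta^2)$ when $\delta\ge\rho_n$. It equals one at $\delta=n^{-2s/(4s+1)}$, and the supremum in (b) increases as $\delta$ decreases. So it suffices to treat
$$n^{-2s/(4s+1)}\le\delta\le\rho_n.$$

Put $k=\lfloor(\delta_0/(2\delta))^{1/s}\rfloor$. Uniformly over this range, $k\to\infty$, and $k\le n$ for large $n$. Let $\xi_j$ be independent and uniform on $[-1,1]$, and set
$$\sigma=1+k^{-s}\sum_j\xi_j\psi_j,$$
omitting one index whose cell contains $x_0$. Then $\sigma(x_0)=1$, $\sigma\ge1/2$ and $\|\sigma\|_{(s)}\le3/2\le L/2$. Moreover,
$$\delta^2(\sigma)=\delta_0^2k^{-2s-1}\sum_j\xi_j^2.$$
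Since $\mathrm E\xi_j^2=1/3>1/4$, we have $\delta(\sigma)\ge\delta$ with probability at least $7/8$ for large $n$.

Take $\ell=1$. Condition on the design and subtract $\theta$ from every response. In the notation of Lemma A.2, with $\sigma_0=1$, the laws $\bar P_{\theta\sigma,\sigma}$ and $\bar P_{\theta\ell,\sigma}$ then have densities $g_\theta$ and $g_0$, where
$$g_u=\mathrm E_\xi\,\varphi(\,\cdot\,;\ uk^{-s}\xi,\ k^{-s}\xi).$$

For a uniform variable on $[-1,1]$, integration by parts gives $\mathrm E[\xi F(\xi)]=\frac12\mathrm E[(1-\xi^2)F'(\xi)]$. Applying this in each coordinate,
$$\partial_ug_u=k^{-s}\,\mathrm E_\xi\sum_j\xi_j\,\partial_{a_j}\varphi=k^{-2s}\,\mathrm E_\xi\sum_j\frac{1-\xi_j^2}2\big(u\,\partial_{a_j}^2\varphi+\partial_{a_j}\partial_{b_j}\varphi\big).$$

Let $n_j$ be the number of predictors in cell $j$. For $|u|\le1$, Lemma A.2 gives
$$\|\partial_ug_u\|_{L^1}\le Ck^{-2s}\Big(\sum_jn_j^2\Big)^{1/2}.$$
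By (P) and $k\le n$, we have $\mathrm E\sum n_j^2\le Cn^2/k$. Integrating over $u$ and averaging over the design, we obtain
$$\mathrm{TV}(\bar P_{\theta\sigma,\sigma},\bar P_{\theta\ell,\sigma})\le C|\theta|\,nk^{-2s-1/2},\qquad|\theta|\le1.$$

Lemma 5.5 thus applies with $t=ck^{2s+1/2}/n$, and $t^2\ge c/(n^2\delta^{4+1/s})$. Discarding the draws with $\delta(\sigma)<\delta$ costs probability at most $1/8$. Hence some model with $\beta=(\theta,0)$ and $\delta(\sigma)\ge\delta$ satisfies
$$\mathrm P\Big(|I_n|\ge c\min\Big\{1,\frac1{\gamma^2n^2\delta^{4+1/s}}\Big\}\Big)\ge\frac18.$$
This proves Theorem 3.5(b). $\square$

## Appendix

### Regular designs

**Lemma A.1.** *Assume* (P) *and* (D). *There is an event $\Omega_n$, determined by the order statistics, with $\mathrm P(\Omega_n^c)\le C/n$, on which the following hold.*

*(i) $|X_{(i+1)}-X_{(i)}|+|\sigma(X_{(i+1)})-\sigma(X_{(i)})|\le Cn^{-1/2}$ for all $i<n$.*

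*(ii) The sample variances of $(X_i)$, $(X_{j,1})$ and $(z_j)$ are at least $c$.*

*(iii) The local polynomial fit is unique. The weights $a_i$ that its value at $x_0$ gives to the observations at $X_{(i)}$ satisfy*
$$\sum|a_i|\le C,\qquad\sum a_i^2\le C\rho_n^2,\qquad\Big|\sum a_i\sigma^2(X_{(i)})-\sigma^2(x_0)\Big|\le C\rho_n.$$

*(iv) With $\varsigma=(\sigma(z_j))_j$, we have $\|\Pi_k\varsigma\|^2\ge cn\delta^2(\sigma)-1-C\tau_k$ for all $k$.*

*Proof.* Put $l_n=(\log n)^2/n$. Let $\Omega_n$ be the event that every interval $J\subset[0,1]$ with $|J|\ge l_n$ contains between $n|J|/(4L)$ and $4Ln|J|$ predictors. Chernoff's inequality on $\lceil4/l_n\rceil$ equal cells gives the probability bound.

On $\Omega_n$ all spacings are at most $l_n$. Since $s>1/2$, we have $l_n^{\min(s,1)}\le Cn^{-1/2}$, which gives (i). Each sequence in (ii) has a fixed positive proportion of its points in each of $[0,1/3]$ and $[2/3,1]$, which gives (ii).

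For (iii), the window contains between $cnh$ and $Cnh$ points, so the fit is unique. In the window $a_i=g(X_{(i)})$ for a polynomial $g$ of degree at most $p$, and the weights reproduce such polynomials. Let $g^*$ be the maximum of $|g|$ on the window. By Markov's inequality for polynomials, $|g|\ge g^*/2$ on an interval of length $ch$. Hence
$$cnh\,g^{*2}\le\sum a_i^2=g(x_0)\le g^*.$$
So $\max|a_i|\le C/(nh)=C\rho_n^2$, which gives the first two bounds. Taylor's formula for $\sigma^2$ gives the third.

For (iv), let $\ell$ be the least squares line of the points $(z_j,\sigma(z_j))$. Its coefficients are bounded, by (ii). Divide $[0,1]$ into equal cells of length between $l_n$ and $2l_n$. Each cell contains at least $cnl_n$ of the $z_j$, and $\sigma-\ell$ varies by at most $Cn^{-1/2}$ on it. Therefore
$$n\delta^2(\sigma)\le n\int_0^1(\sigma-\ell)^2\le C\big(\operatorname{dist}^2(\varsigma,\mathcal A)+1\big).$$
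Taylor's formula gives $\operatorname{dist}^2(\varsigma,\mathcal S_k)\le C\tau_k$. Finally, $\|\Pi_k\varsigma\|^2=\operatorname{dist}^2(\varsigma,\mathcal A)-\operatorname{dist}^2(\varsigma,\mathcal S_k)$. $\square$

### Derivatives of Gaussian densities

Fix the design, and identify a function with the vector of its values at $X_1,\dots,X_n$. Let $\sigma_0$ be a function, and let $\psi_1,\dots,\psi_k$ have disjoint supports. Let $\varphi(\,\cdot\,;a,b)$ be the normal density with mean $\sum a_j\psi_j$ and covariance $\mathsf D\Gamma\mathsf D$, where $\mathsf D=\operatorname{diag}(\sigma_0+\sum b_j\psi_j)$.

**Lemma A.2.** *Assume* (G$_\alpha$), *and let $|\chi_j|\le1$. At every $(a,b)$ for which the diagonal entries of $\mathsf D$ are at least $1/L$,*
$$\|\partial_{b_j}\varphi\|_{L^1}\le C\|\psi_j\|,$$
$$\Big\|\sum_j\chi_j\partial_{a_j}^2\varphi\Big\|_{L^1}+\Big\|\sum_j\chi_j\partial_{a_j}\partial_{b_j}\varphi\Big\|_{L^1}\le C\Big(\sum_j\|\psi_j\|^4\Big)^{1/2}.$$
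*Here $C$ depends only on $L$ and the error process.*

*Proof.* The matrix $\mathsf M=\Gamma^{-1/2}\mathsf D^{-1}$ standardizes the distribution, and $\|\mathsf M\|_{\rm op}\le C$ by (5.13). For a tensor $\mathsf T$ of order $r$, a change of variables, Cauchy–Schwarz and the orthogonality of Hermite polynomials give
$$\|\langle\mathsf T,\nabla^r\varphi\rangle\|_{L^1}\le\sqrt{r!}\,\|\mathsf M^{\otimes r}\mathsf T\|.\tag{A.1}$$

Put $\Psi_j=\operatorname{diag}(\psi_j)$. Differentiation of a normal density in its mean and covariance yields
$$\partial_{a_j}\varphi=-\langle\psi_j,\nabla\varphi\rangle,\qquad\partial_{b_j}\varphi=\langle\Psi_j\Gamma\mathsf D,\nabla^2\varphi\rangle.$$
Let $\mathsf T_j=\mathsf M\Psi_j\Gamma\mathsf D\mathsf M^\top=\mathsf M\Psi_j\Gamma^{1/2}$. Since $\Gamma$ has unit diagonal, $\|\mathsf T_j\|\le C\|\psi_j\|$. By (A.1), this proves the first bound.

For the two sums, the standardized tensors in (A.1) are, up to sign,
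$$\sum_j\chi_j\,\mathsf M\psi_j\otimes\mathsf M\psi_j\qquad\text{and}\qquad\sum_j\chi_j\,\mathsf M\psi_j\otimes\mathsf T_j.$$
Removing $\mathsf M$ from the first factor costs at most a factor $\|\mathsf M\|_{\rm op}$ in norm. The summands are then orthogonal, because the $\psi_j$ have disjoint supports. Each has norm at most $C\|\psi_j\|^2$. $\square$
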